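# Sharp error bounds for weak subgradient methods in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimization, over a convex body in $\mathbb R^n$ of diameter $d$, of a function which has at every point a weak subgradient $(v,c)$ with $\|v\|_*\le D$ and $c\le L$, where $D\ge L$. The convergence theorems of Dinc Yalcin and Kasimbeyli leave an error $Ld$. For every norm, we replace $d$ by geometric quantities $\sigma_N\le d$ which tend to zero. The error $L\sigma_N$ is attained, up to any fixed factor larger than one, with $n^2N$ oracle calls times a logarithmic factor. No randomized method with $o(N)$ calls improves it by a fixed factor. With function values alone, the error $2L\sigma_N$ is attained in the same sense, at an additional cost factor polynomial in $n$, $D/L$ and logarithmic terms. For the Euclidean norm this doubling is unavoidable. For cubes and balls in $\ell_p$ norms, we find the exact error at which the number of calls changes from polynomial to exponential in $n$. On cubes, an explicit correction of the weak subgradient step reaches this threshold.

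**Keywords** weak subgradient · nonconvex optimization · nonsmooth optimization · oracle complexity · centerpoint

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$f^*=\min_{x\in\mathbb X}f(x),\tag{1}$$

where $\mathbb X\subset\mathbb R^n$ is a compact convex set with nonempty interior, for example a box, and $f$ may be nonsmooth and nonconvex. Our purpose is to determine how accurately (1) can be solved by means of weak subgradients.

Weak subgradients were introduced by Azimov and Gasimov [1]. They are pairs $(v,c)$ which describe cones supporting the graph of $f$. Dinc Yalcin and Kasimbeyli [5] proposed the iteration $x_{k+1}=\mathcal P_{\mathbb X}[x_k-\alpha_kv_k]$. For a box of Euclidean diameter $d$, bounded weak subgradients and diminishing stepsizes, their analysis gives

$$\liminf_{k\to\infty}\,[f(x_k)-c_kd]\le f^*,\tag{2}$$

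with related estimates for constant and dynamic stepsizes. A path based target level rule with a rate estimate was added in [4]. Formulas for weak subgradients in the $\ell_2$ and $\ell_1$ norms, in terms of radial epiderivatives, were given in [6].

Three questions remain. First, the error $c_kd$ need not vanish, and one would like to know the least error possible for a given amount of work. Second, (2) is Euclidean, whereas the weak subgradients in [5] are computed in the $\ell_1$ norm. Third, (2) requires exact weak subgradients, whereas the implementation uses function values only.

The two extreme cases are classical. If $c=0$, the problem is convex, and it can be solved by cuts through centers of gravity or centerpoints [2,16]. If $v=0$, it is a Lipschitz problem, whose complexity is governed by coverings of $\mathbb X$ with balls [16,17]. Inexact subgradients of convex functions are treated in [9,13,15]. Centerpoints for nonconvex cuts have been used to compute fixed points of contractions [3,10].

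We answer the three questions by means of the quantities

$$\sigma_N=\sup_\mu\ \min_{\nu\le N\mu}\int\|y-m(\nu)\|\,d\nu(y),$$

where $\mu,\nu$ are probability measures on $\mathbb X$ and $m(\nu)$ is the barycenter of $\nu$. Suppose that weak subgradients with $\|v\|_*\le D$ and $c\le L$ exist everywhere, where $D\ge L$, and let $\theta\in(0,1)$.

- For every norm and every $\mathbb X$, the error $(1+2\theta)L\sigma_N$ is attained with $O(n^2N/\theta)$ calls times a logarithm. With at most $\theta N-1$ calls, every randomized method has worst-case expected error at least $(1-\theta)L\sigma_N$ (Theorem 1).
- With function values only, the upper bound doubles, at a polynomial additional cost. For the Euclidean norm, the lower bound doubles too (Theorem 1).
- A correction of the search direction replaces $d$ by $\sigma_1$ for all five stepsize rules of [5] (Proposition 2). On a box with the $\ell_1$ or $\ell_2$ norm, it costs $O(n)$ operations and halves the term $c_kd$.
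- For cubes and balls in $\ell_p$, the least error attainable with polynomially many calls is found explicitly (Theorem 2). In general it is not given by coverings with balls.

To our knowledge, matching bounds of this kind have not appeared before. The bounds for general $N$ count oracle calls, not arithmetic operations.

Section 2 introduces $\sigma_N$ and proves the geometric lemmas. Section 3 computes weak subgradients from function values. Section 4 contains the methods, their convergence analysis and the main theorem. Section 5 treats the $\ell_p$ norms, and Section 6 concludes.

## 2 Weak Subdifferential

Throughout, $\|\cdot\|$ is an arbitrary norm, $\|\cdot\|_*$ is its dual, $\mathbb B_*$ is the dual unit ball, and $|\cdot|$ is the Euclidean norm. The diameter $d$ of $\mathbb X$ is measured in $\|\cdot\|$, and $x^*$ is a solution of (1).

**Definition 1** [1] The weak subdifferential $\partial^wf(x)$ consists of all $(v,c)\in\mathbb R^n\times\mathbb R_+$ such that

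$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\quad\text{for all }y\in\mathbb X.\tag{3}$$

**Assumption 1** *Numbers $D\ge L>0$ are given. At every $x\in\mathbb X$ there is $(v,c)\in\partial^wf(x)$ with $\|v\|_*\le D$ and $c\le L$. We put $B=D+L$.*

These are the bounds (24) and (25) of [5], with $D$ enlarged to $L$ if necessary. They imply approximate convexity in the sense of Jofré, Luc and Théra [12].

**Lemma 1** *Under Assumption 1, $f$ is $B$-Lipschitz, and for $x,y\in\mathbb X$, $t\in[0,1]$,*

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+2t(1-t)L\|y-x\|.\tag{4}$$

*Proof* By (3), $f(x)-f(y)\le B\|y-x\|$. To obtain (4), take a weak subgradient at $(1-t)x+ty$, write its inequalities for the points $x$ and $y$, and add them with weights $1-t$ and $t$. □

**Definition 2** An *instance* is a function $f$ satisfying Assumption 1, together with a Borel selection of the pairs in that assumption. A *call* at $x\in\mathbb X$ returns $f(x)$ and the selected pair. A *method* knows $\mathbb X,\|\cdot\|,D,L$, makes at most $K$ adaptive calls, and outputs $\hat x\in\mathbb X$. It may be randomized, with measurable rules. We set

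$$E_K=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \big(\mathbb Ef(\hat x)-f^*\big).$$

We write $E_K^0$ for the same quantity when a call returns $f(x)$ only.

### 2.1 Centroidal Radii and Supporting Cones

Below, $\mu$ and $\nu$ are Borel probability measures on $\mathbb X$. Put

$$m(\nu)=\int y\,d\nu(y),\qquad s(\nu)=\int\|y-m(\nu)\|\,d\nu(y).$$

**Definition 3** For real $N\ge1$, the $N$th *centroidal radius* of $\mathbb X$ is $\sigma_N=\sup_\mu\min_{\nu\le N\mu}s(\nu)$.

The minimum exists, because $\{\nu:\nu\le N\mu\}$ is weakly compact and $s$ is weakly continuous. We often use the following observation: if $\mu(A)\ge1/N$, then the conditional measure $\mu(\cdot\mid A)$ is at most $N\mu$.

*Remark 1* The numbers $\sigma_N$ are nonincreasing and at most $d$. Taking $\mu$ uniform shows that $\sigma_N>0$. Equal masses at the ends of a diameter show that $\sigma_1\ge d/2$. If $N$ balls of radius $r$ cover $\mathbb X$, conditioning on the heaviest ball gives $\sigma_N\le2r$. Hence $\sigma_N\to0$.

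For $x\in\mathbb X$ and $u\in\mathbb R^n$, define

$$q_{x,u}(y)=\|y-x\|-\langle u,y-x\rangle .$$

The next lemma relates these cones to the centroidal radii.

**Lemma 2**

*(i) For every $x\in\mathbb X$ there is $w\in\mathbb B_*$ such that $q_{x,w}\le\sigma_1$ on $\mathbb X$.*

*(ii) Suppose that $s(\nu)>r$ for all $\nu\le N\mu$. Then there is a Borel map $u:\mathbb X\to\mathbb B_*$ such that $\mu\{y:q_{x,u(x)}(y)<r\}<1/N$ for all $x\in\mathbb X$.*

*Proof* The function $(u,\nu)\mapsto\int q_{x,u}\,d\nu$ is affine and continuous in each variable, and the variables range over compact convex sets. The minimax theorem [20] and the triangle inequality therefore give

$$\min_{w\in\mathbb B_*}\max_\nu\int q_{x,w}\,d\nu=\max_\nu\Big[\int\|y-x\|\,d\nu-\|m(\nu)-x\|\Big]\le\max_\nu s(\nu)=\sigma_1 .$$

Taking point masses for $\nu$ on the left proves (i). In the same way,

$$\max_{u\in\mathbb B_*}\min_{\nu\le N\mu}\int q_{x,u}\,d\nu=\min_{\nu\le N\mu}\Big[\int\|y-x\|\,d\nu+\|m(\nu)-x\|\Big]\ge r .$$

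Thus the pairs $(x,u)\in\mathbb X\times\mathbb B_*$ with $\int q_{x,u}\,d\nu\ge r$ for all $\nu\le N\mu$ form a compact set with a nonempty section over every $x$. The lexicographic minimum $u(x)$ of the section is a Borel map. If $\{q_{x,u(x)}<r\}$ had measure at least $1/N$, conditioning $\mu$ on it would contradict the choice of $u(x)$. □

**Illustrative Example 1** Let $\mathbb X=\prod_j[a_j,b_j]$ with the $\ell_p$ norm, $1\le p<\infty$. Put

$$\kappa_p=\max_{0\le t\le1}\big[t(1-t)^p+(1-t)t^p\big]^{1/p},\qquad\rho=\kappa_pd .$$

As in [7], bound the convex function $y_j\mapsto|y_j-x_j|^p$ by its chord over $[a_j,b_j]$. At $y_j=x_j$ the chord is at most $\kappa_p^p(b_j-a_j)^p$, and its slope is

$$\zeta_j=\frac{(b_j-x_j)^p-(x_j-a_j)^p}{b_j-a_j}.$$

Summation gives $\|y-x\|^p\le\rho^p+\langle\zeta,y-x\rangle$. Since $T^{1/p}\le\rho+(T-\rho^p)/(p\rho^{p-1})$ for $T\ge0$, we obtain

$$q_{x,w}\le\kappa_pd\ \text{ on }\mathbb X,\qquad\text{where } w=\frac{\zeta}{p\rho^{p-1}}.\tag{5}$$

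Integrating (5) against $\nu$, with $x=m(\nu)$, shows that $\sigma_1\le\kappa_pd$. We have $\kappa_1=\kappa_2=1/2$. For $p=2$, formula (5) becomes $w=(a+b-2x)/d$.

The following lemma finds a point at which every cone, however large its vector component, gives a substantial cut. It adapts the proof of Rado's centerpoint theorem [18] by Helly's theorem to a measure lifted to the graph of the norm.

**Lemma 3** *Let $N\ge1$, $\theta>0$, and*

$$\rho=(1+\theta)\sigma_N,\qquad\beta=\frac{\theta}{(1+\theta)(n+2)}.$$

*For every $\mu$ there is $z\in\mathbb X$ such that, for all $(v,c)\in\mathbb R^n\times\mathbb R_+$,*

$$\mu\{y:\langle v,y-z\rangle-c\|y-z\|\ge-c\rho\}\ge\beta/N.\tag{6}$$

*Proof* Choose $\nu\le N\mu$ with $s(\nu)\le\sigma_N$, and put $x=m(\nu)$. Let $\pi$ be the image of $\nu$ under $y\mapsto(y,\|y-x\|)\in\mathbb R^{n+1}$. Consider the compact convex set

$$C=\{(z,t)\in\mathbb X\times\mathbb R_+:\ t+\|z-x\|\le\rho\}$$

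and the family $\mathcal H$ of closed halfspaces $H$ with $\pi(H)>1-\beta$.

Take any $n+2$ members of $\mathcal H$, and let $A$ be the set of $y$ whose image lies in all of them. Then $\nu(A)>1/(1+\theta)$. The point

$$(z_A,t_A)=\frac1{\nu(A)}\int_A(y,\|y-x\|)\,d\nu(y)$$

also lies in all of them. Since $\int_A(y-x)\,d\nu=-\int_{\mathbb X\setminus A}(y-x)\,d\nu$, we have

$$\nu(A)\big(t_A+\|z_A-x\|\big)\le\int_A\|y-x\|\,d\nu+\int_{\mathbb X\setminus A}\|y-x\|\,d\nu\le\sigma_N .$$

Hence $(z_A,t_A)\in C$. By Helly's theorem, applied to the sets $C\cap H$, some $(z,t)\in C$ belongs to every member of $\mathcal H$.

Every closed halfspace containing $(z,t)$ has $\pi$-measure at least $\beta$, since otherwise its open complement would contain a member of $\mathcal H$. Consequently,

$$\langle v,y-z\rangle\ge c(\|y-x\|-t)$$

holds on a set of $\nu$-measure at least $\beta$. This is also true for $(v,c)=(0,0)$. On this set,

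$$\langle v,y-z\rangle-c\|y-z\|\ge-c\,(t+\|z-x\|)\ge-c\rho .$$

Since $\mu\ge\nu/N$, (6) follows. □

## 3 Approximation of Weak Subgradients by Function Values

In this section we compute, with high probability, exact weak subgradients of a function which is uniformly as close to $f$ as desired. We use Steklov averaging and the finite differences of Gupal (see [14]).

By Auerbach's lemma, after a linear change of variables the coordinate vectors satisfy $\|e_j\|=\|e_j\|_*=1$. Such a change does not affect $\sigma_N$ or $E_K^0$. Fix a box $Q=\prod_j[a_j,b_j]\subset\mathbb X$ with $a_j<b_j$, and a number $\lambda\in(0,1)$. With $U$ uniform on $Q$, put

$$F(x)=\mathbb Ef((1-\lambda)x+\lambda U).$$

Under Assumption 1, $F$ is $B$-Lipschitz and $|F-f|\le\lambda Bd$ on $\mathbb X$. Let $U^{j+}$ and $U^{j-}$ denote $U$ with its $j$th coordinate replaced by $b_j$ and $a_j$, respectively.

**Algorithm 1** Computation of a weak subgradient of $F$ at $x\in\mathbb X$.

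1. Choose $\theta>0$ and draw $M$ independent copies of $U$.
2. For each copy and each $j$, compute
$$\frac{1-\lambda}{\lambda(b_j-a_j)}\Big[f((1-\lambda)x+\lambda U^{j+})-f((1-\lambda)x+\lambda U^{j-})\Big].\tag{7}$$
3. Let $v_j$ be the average of (7) over the copies. Return $(v,(2+\theta)L)$.

**Proposition 1** *Let Assumption 1 hold. Algorithm 1 uses $2nM$ values of $f$ on $\mathbb X$. Its output belongs to $\partial^wF(x)$ with probability at least $1-2n\exp\big(-M\theta^2L^2/(2n^2B^2)\big)$.*

*Proof* Extend $f$ to a Lipschitz function on $\mathbb R^n$. In the integral over $U_j$, substitute $(1-\lambda)x_j+\lambda U_j$ as the new variable, and differentiate the limits of integration. This shows that $\partial_jF(x)$ is the expectation of (7). In particular, $F$ is continuously differentiable.

By averaging, $F$ satisfies (4). Subtracting $F(x)$, dividing by $t$ and letting $t\downarrow0$, we find

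$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-2L\|y-x\|\quad\text{for all }y\in\mathbb X.$$

It therefore suffices that $\|v-\nabla F(x)\|_*\le\theta L$. This holds if every coordinate has error at most $\theta L/n$. The quantities (7) lie in $[-B,B]$, so Hoeffding's inequality [11] and a union bound give the stated probability. □

## 4 Weak subgradient methods and their optimality

We first show that (2) cannot be improved without changing the iteration.

**Counterexample 1** Let $\mathbb X=[0,1]$, $f(x)=x$, $x_0=1$ and $\alpha_k=1/(k+1)$. Both $(0,1)$ and $(1,0)$ are weak subgradients at every point. If the iteration of [5] always receives $(0,1)$, it does not move, and equality holds in (2).

If instead it receives $(1,0)$ exactly when $k+1\in\{4,16,64,\dots\}$, then $x_k\to2/3$ although $\liminf c_k=0$. Thus the bound $f^*+\liminf c_kd$ written in [5, Proposition 5] has to be understood in the form (2), which is what its proof gives.

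### 4.1 Convergence analysis for the corrected direction

Let $\rho>0$, and let $w$ be a bounded map with $q_{x,w(x)}\le\rho$ on $\mathbb X$ for every $x\in\mathbb X$. Lemma 2(i) permits $\rho=\sigma_1$, and (5) gives an explicit choice on boxes. The method of [5] is the case $w=0$, $\rho=d$. Below, $\mathcal P_{\mathbb X}$ is the Euclidean projection.

**Algorithm 2** Corrected weak subgradient method.

1. Choose any $x_0\in\mathbb X$, and repeat steps 2 and 3 for $k=0,1,\dots$
2. Obtain $(v_k,c_k)\in\partial^wf(x_k)$ as in Assumption 1, and put $g_k=v_k-c_kw(x_k)$.
3. Choose $\alpha_k>0$, and put $x_{k+1}=\mathcal P_{\mathbb X}[x_k-\alpha_kg_k]$.

Write $h_k=f(x_k)-c_k\rho$. Let $G$ bound $|g_k|$, and let $\Delta$ be the Euclidean diameter of $\mathbb X$.

**Proposition 2** *Let Assumption 1 hold.*

*(a) For all positive stepsizes,*

$$\min_{k<K}h_k\le f^*+\frac{\Delta^2+G^2\sum_{k<K}\alpha_k^2}{2\sum_{k<K}\alpha_k}.$$

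*If $\alpha_k=\alpha$, then $\liminf h_k\le f^*+\alpha G^2/2$. If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\liminf h_k\le f^*$.*

*(b) Suppose that $g_k\ne0$ and $h_k>f_k^{lev}$ for all $k$, and that*

$$\alpha_k=\gamma_k\frac{h_k-f_k^{lev}}{|g_k|^2},\qquad0<\underline\gamma\le\gamma_k\le\overline\gamma<2 .$$

*If $f_k^{lev}=f^{lev}\ge f^*$ is constant, then $h_k\to f^{lev}$.*

*(c) For the stepsize in (b), let $\overline\gamma\le1$ and $f_k^{lev}\ge f^*-\delta$, where $\delta>0$. If either $f_k^{lev}\equiv f^*-\delta$ or $\inf_k(h_k-f_k^{lev})>0$, then $\liminf h_k\le f^*+\delta$.*

*Proof* By (3) and the choice of $w$,

$$f(y)\ge h_k+\langle g_k,y-x_k\rangle\quad\text{for all }y\in\mathbb X.$$

Thus $g_k$ is a $c_k\rho$-subgradient, and the standard argument [5,13,15] applies. Nonexpansiveness of the projection gives

$$|x_k-x^*|^2-|x_{k+1}-x^*|^2\ge2\alpha_k(h_k-f^*)-\alpha_k^2|g_k|^2.\tag{8}$$

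Summing (8) proves the first estimate. Summing from an arbitrarily large index proves the rest of (a).

In (b), the right-hand side of (8) is at least $\underline\gamma(2-\overline\gamma)(h_k-f^{lev})^2/G^2$. These numbers are therefore summable.

In (c), it is at least $\alpha_k(h_k-f^*-\delta)$. If $\liminf h_k>f^*+\delta$, then under either hypothesis both factors are eventually bounded below by positive constants. Summing (8) then gives a contradiction. □

### 4.2 Convergence analysis for the cutting cone method

To pass below $L\sigma_1$, we keep all the cones received so far. Fix $N\ge1$ and $\theta>0$, and take $\rho,\beta$ from Lemma 3.

**Algorithm 3** Cutting cone method.

1. Put $S_0=\mathbb X$. Repeat steps 2 and 3 for $k=0,\dots,K-1$, stopping if $\operatorname{vol}S_k=0$.
2. Let $x_k$ be the point $z$ of Lemma 3 for the uniform measure on $S_k$.
3. Obtain $(v_k,c_k)\in\partial^wf(x_k)$, and put
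$$S_{k+1}=\{y\in S_k:\langle v_k,y-x_k\rangle-c_k\|y-x_k\|<-c_k\rho\}.$$
4. Return the iterate with the least objective value.

**Proposition 3** *Let $f$ be $B$-Lipschitz. For any weak subgradients used in Algorithm 3,*

$$\min_k\big[f(x_k)-(1+\theta)c_k\sigma_N\big]\le f^*+Bd\,\exp\Big(-\frac{\beta K}{nN}\Big),$$

*where the minimum is over the iterations performed.*

*Proof* We use the volume argument of the center of gravity method [16]. By (6), the final set $S$ satisfies $\operatorname{vol}S\le e^{-\beta K/N}\operatorname{vol}\mathbb X$. Let $e^{-\beta K/(nN)}<t\le1$. The subset $(1-t)x^*+t\mathbb X$ of $\mathbb X$ has larger volume than $S$, so one of its points $y$ was removed at some iteration $k$. By (3),

$$f(x_k)-c_k\rho\le f(y)\le f^*+tBd .$$

Now let $t$ decrease to $e^{-\beta K/(nN)}$. □

### 4.3 Matching lower bounds

The lower bounds use the following form of Yao's averaging argument [21]. It applies to both kinds of calls.

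**Lemma 4** *Consider instances $f_y$, $y\in\mathbb X$, with minimum value $0$, and a Borel reference rule for answering calls whose function values are all at least $\varepsilon>0$. Let $Z\subset\mathbb X\times\mathbb X$ be a Borel set such that instance $y$ gives the reference answer at $x$ whenever $(x,y)\notin Z$. Suppose that, for some $\mu$,*

$$\mu\{y:(x,y)\in Z\}\le1/N\quad\text{for every }x\in\mathbb X.$$

*Then every method with $K$ calls has expected error at least $(1-(K+1)/N)\varepsilon$ on one of these instances.*

*Proof* Fix the random seed and run the method on the reference answers. Its queries and its output form a list of at most $K+1$ points, independent of $y$. For $y$ outside a set of $\mu$-measure at most $(K+1)/N$, no point $x$ of this list has $(x,y)\in Z$. For such $y$, induction shows that the run on instance $y$ is the same run, so its error is at least $\varepsilon$. Integration over the seed and Fubini's theorem complete the proof. □

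We can now prove the main theorem.

**Theorem 1** *Let $\mathbb X\subset\mathbb R^n$ be a compact convex set with nonempty interior, let the norm be arbitrary, and let $D\ge L>0$. For $N\ge1$ and $\theta\in(0,1)$, put*

$$\Lambda=\log\frac{Bd}{\theta L\sigma_N},\qquad K_1=\Big\lceil\frac{2n(n+2)N\Lambda}{\theta}\Big\rceil,\qquad M=\Big\lceil\frac{2n^2B^2}{\theta^2L^2}\big(\Lambda+\log(2nK_1)\big)\Big\rceil .$$

*(a) If $K\ge K_1$, then $E_K\le(1+2\theta)L\sigma_N$, and a deterministic method attains this bound.*

*(b) If $K+1\le\theta N$, then $E_K\ge(1-\theta)L\sigma_N$.*

*(c) If $K\ge(2nM+1)K_1$, then $E_K^0\le2(1+4\theta)L\sigma_N$.*

*(d) If $K+1\le\theta N$ and the norm is Euclidean, then $E_K^0\ge2(1-\theta)L\sigma_N$.*

*Proof* (a) We have $\beta K_1/(nN)\ge\Lambda$ and $Bde^{-\Lambda}=\theta L\sigma_N$. The claim follows from Proposition 3 and $c_k\le L$.

(b) Let $0<r<\sigma_N$. Choose $\mu$ with $s(\nu)>r$ for all $\nu\le N\mu$, and take the map $u(\cdot)$ from Lemma 2(ii). For $y\in\mathbb X$, define

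$$T_y=\{(x,u)\in\mathbb X\times\mathbb B_*:q_{x,u}(y)\ge r\},\qquad f_y(z)=L\max\Big\{0,\max_{(x,u)\in T_y}\big[r-q_{x,u}(z)\big]\Big\}.$$

The set $T_y$ is compact. If it is empty, we put $f_y=0$. Since $q_{x,u}\ge0$ for $u\in\mathbb B_*$, we have $0\le f_y\le Lr$. Moreover $f_y(y)=0$.

We check Assumption 1. If $f_y(z)=0$, then $(0,L)\in\partial^wf_y(z)$. Otherwise let $(x,u)$ attain the inner maximum at $z$. The triangle inequality gives $q_{x,u}(z')\le q_{x,u}(z)+q_{z,u}(z')$. Hence

$$f_y(z')\ge f_y(z)-Lq_{z,u}(z')\quad\text{for all }z'\in\mathbb X,$$

that is, $(Lu,L)\in\partial^wf_y(z)$. Here $\|Lu\|_*\le L\le D$.

Let $Z=\{(x,y):q_{x,u(x)}(y)<r\}$. If $(x,y)\notin Z$, then $(x,u(x))$ belongs to $T_y$ and attains the inner maximum at $x$. Thus $f_y(x)=Lr$ and $(Lu(x),L)\in\partial^wf_y(x)$. We let instance $y$ return this pair at such points. At the other points it returns $(Lu,L)$ with the lexicographically least admissible $u\in\mathbb B_*$. This selection is Borel, because the admissible pairs $(x,u)$ form a compact set.

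Lemma 4, with the reference answer $(Lr,Lu(x),L)$, gives $E_K\ge(1-\theta)Lr$. Let $r\uparrow\sigma_N$.

(c) Take $\lambda=e^{-\Lambda}$ in Section 3, so that $|F-f|\le\theta L\sigma_N$. Run $K_1$ iterations of Algorithm 3 for $F$, with pairs supplied by Algorithm 1 using fresh samples, and return the iterate with the least value of $f$. This uses at most $(2nM+1)K_1$ values. To ensure measurability, replace each quantity (7) by a random element of $\{-B,B\}$ with that mean. Proposition 1 is unaffected, and only finitely many sequences of iterates can occur.

With probability at least $1-e^{-\Lambda}$, all the pairs are weak subgradients of $F$. In that case Proposition 3, applied to $F$, bounds the error in $f$ by

$$\big[(2+\theta)(1+\theta)+\theta+2\theta\big]L\sigma_N\le(2+7\theta)L\sigma_N .$$

The remaining event contributes at most $Bde^{-\Lambda}=\theta L\sigma_N$ to the expectation.

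(d) Take $r$ and $\mu$ as in (b). A measure $\nu$ carried by a Euclidean ball with center $x$ and radius $r$ satisfies

$$s(\nu)^2\le\int|y-m(\nu)|^2d\nu\le\int|y-x|^2d\nu\le r^2 .$$

Hence every such ball has $\mu$-measure less than $1/N$. Put

$$\psi_y(x)=2L\min\{\|x-y\|,r\}=L\|x-y\|+L\big(r-\big|\,\|x-y\|-r\big|\big).\tag{9}$$

In any norm, the first summand is convex and both summands are $L$-Lipschitz. If $v$ is a subgradient of the first at $x$, then $\|v\|_*\le L$ and $(v,L)\in\partial^w\psi_y(x)$. So $\psi_y$ satisfies Assumption 1, and its minimum is $0$. Apply Lemma 4 with the reference value $2Lr$ and $Z=\{(x,y):|x-y|<r\}$, and let $r\uparrow\sigma_N$. □

*Remark 2* Since $\sigma_N\to0$, part (a) reaches any prescribed accuracy without requiring $c_k\to0$. The instances in (b) have $\|v\|_*\le L$, while $D$ enters (a) only through a logarithm.

## 5 Exact Thresholds for the $\ell_p$ Norms

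Let $\mathbb X$ be the cube $[0,1]^n$ or the unit ball of $\ell_p^n$, with the $\ell_p$ norm. For $p<\infty$, let $C_p$ be the least constant such that

$$(\mathbb E|\xi-\mathbb E\xi|^p)^{1/p}\le C_p(\mathbb E|\xi|^p)^{1/p}$$

for all real random variables $\xi$ with finite $p$th moment. It is known that $C_1=2$. For $1<p<\infty$, Franchetti [8] (see also [19, Section 1]) proved that

$$C_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$

Put $\tau=\kappa_p$ for the cube and $\tau=C_p/2$ for the ball. For $p=\infty$, put $\tau=1$. In all cases

$$\sigma_1\le\tau d.\tag{10}$$

For the cube this is Illustrative Example 1, and for $p=\infty$ it is Remark 1. For a random point $Y$ of the ball, it follows from

$$\mathbb E\|Y-\mathbb EY\|\le\Big(\sum_j\mathbb E|Y_j-\mathbb EY_j|^p\Big)^{1/p}\le C_p .$$

The next lemma provides measures for which (10) remains nearly sharp after conditioning on exponentially small sets.

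**Lemma 5** *Let $p<\infty$, $0<\omega<\tau$ and $\delta>0$. There is $\eta>0$ such that, for all large $n$, there are a measure $\mu$ on $\mathbb X$ and a point $z$ with*

$$\|y-z\|\ge\omega d\quad\mu\text{-a.e.},\qquad\|m(\nu)-z\|\le\delta d\quad\text{for all }\nu\le e^{\eta n}\mu .$$

*Proof* By scaling, use the norm $(n^{-1}\sum_j|x_j|^p)^{1/p}$. Then the cube has $d=1$ and the unit ball has $d=2$. Choose a random variable $\xi$, with values in an interval of finite length $R$, such that $(\mathbb E|\xi-\mathbb E\xi|^p)^{1/p}>\omega d$. For the cube, take the Bernoulli variable which attains $\kappa_p$. For the ball, the definition of $C_p$ and truncation allow us to require also $\mathbb E|\xi|^p<1$.

Let $P$ be the law of $n$ independent copies of $\xi$, and let $z$ be its mean. By the law of large numbers, the event $\{y\in\mathbb X,\ \|y-z\|\ge\omega d\}$ has probability at least $1/2$ for large $n$. Let $\mu$ be $P$ conditioned on this event.

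Fix $\eta>0$, let $\nu\le e^{\eta n}\mu$, and put $h=m(\nu)-z$. For large $n$ we have $\nu\le e^{2\eta n}P$. Jensen's inequality and Hoeffding's lemma [11] give

$$e^{t|h|^2}\le\int e^{t\langle h,y-z\rangle}d\nu(y)\le e^{2\eta n+t^2R^2|h|^2/8}.$$

The choice $t=4/R^2$ yields $|h|^2\le\eta nR^2$. Since also $|h_j|\le R$, we obtain $\|h\|\le R\eta^{1/\max\{2,p\}}$. This is at most $\delta d$ when $\eta$ is small enough. □

**Theorem 2** *Fix $1\le p\le\infty$, one of the two families of feasible sets, a ratio $D/L\ge1$, and $\omega>0$.*

*(a) If $\omega>\tau$, then $E_K\le\omega Ld$ for some $K=O(n^2)$, and $E_K^0\le2\omega Ld$ for some $K=O(n^5\log n)$.*

*(b) If $\omega<\tau$, there is $\eta>0$ such that $E_K>\omega Ld$ for all large $n$ and all $K\le e^{\eta n}$. Likewise $E_K^0>2\omega Ld$, provided that $p=2$ or that $D/L$ exceeds a constant independent of $n$.*

*Proof* (a) Apply Theorem 1(a),(c) with $N=1$ and a small fixed $\theta$, and use (10). The number $\Lambda$ is bounded, because $\sigma_1\ge d/2$.

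(b) First let $p<\infty$. Choose $\omega'\in(\omega,\tau)$ and $\delta>0$ with $\omega'+2\delta<\tau$. Take $\eta,\mu,z$ from Lemma 5 for the pair $(\omega'+2\delta,\delta)$. Put $N=e^{\eta n}$ and $r=\omega'd$. The triangle inequality gives $s(\nu)\ge r+\delta d$ for all $\nu\le N\mu$, so $\sigma_N>r$. Theorem 1(b),(d) now proves the claim for $E_K$, and for $E_K^0$ when $p=2$, with $\eta/2$ in place of $\eta$.

For $E_K^0$ and other finite $p$, put $A=2L\omega'/\delta$ and assume $D\ge A$. With $\psi_y$ from (9), define

$$\varphi_y(x)=\max\{\langle u,x-z\rangle:u\in\mathbb B_*,\ \langle u,y-z\rangle\le\delta d\},$$

$$f_y(x)=\max\{\psi_y(x),\ A(\varphi_y(x)-\delta d)\},\qquad \bar f(x)=\max\{2Lr,\ A(\|x-z\|-\delta d)\}.$$

The function $\varphi_y$ is convex and $1$-Lipschitz. A weak subgradient of an active term of a maximum is a weak subgradient of the maximum, so $f_y$ satisfies Assumption 1. Also $f_y\ge0=f_y(y)$.

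Given $x$, choose $u\in\mathbb B_*$ with $\langle u,x-z\rangle=\|x-z\|$. The set $\{y:\langle u,y-z\rangle>\delta d\}$ has $\mu$-measure less than $1/N$, since otherwise conditioning on it would contradict Lemma 5. For almost every other $y$,

$$\varphi_y(x)=\|x-z\|\qquad\text{and}\qquad\|y-z\|\ge r+2\delta d .$$

If $\|x-z\|\ge2\delta d$, the common second term of $f_y(x)$ and $\bar f(x)$ is at least $A\delta d=2Lr$, so it attains both maxima. Otherwise $\|x-y\|\ge r$, and $\psi_y(x)=2Lr$. In both cases $f_y(x)=\bar f(x)$.

The set $Z=\{(x,y):f_y(x)\ne\bar f(x)\}$ is Borel, because $\varphi_y(x)$ is jointly upper semicontinuous. Lemma 4 with the reference function $\bar f$ gives $E_K^0\ge2Lr(1-(K+1)/N)$. This exceeds $2\omega Ld$ for $K\le e^{\eta n/2}$ and large $n$.

Finally, let $p=\infty$, where the ball is itself a cube. Since $\kappa_{p'}\ge t^{1/p'}(1-t)$ for every $t\in(0,1)$, there is a finite $p'$ with $\kappa_{p'}>\omega$. The norm $(n^{-1}\sum_j|x_j|^{p'})^{1/p'}$ is at most the $\ell_\infty$ norm, and the dual norms satisfy the reverse inequality. Every instance for the former norm is therefore an instance for the latter, with the same $D$ and $L$. The cube has diameter $1$ in both norms, so the claim follows from the finite case. □

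*Remark 3* The number $\kappa_p$ is the largest $L^p$ norm of a centered Bernoulli variable, so it is nondecreasing in $p$. With $e=t(1-t)\le1/4$, the expressions to be maximized for $p=3$ and $p=4$ are $e(1-2e)$ and $e(1-3e)$. Hence $\kappa_p=1/2$ for $1\le p\le3$, and $\kappa_4=12^{-1/4}$. Table 1 lists the resulting thresholds.

**Table 1** Thresholds of Theorem 2, in units of $Ld$. The last column is subject to the condition in Theorem 2(b).

| Feasible set and norm | Weak subgradients | Function values |
|---|---|---|
| Cube, $1\le p\le3$ | $1/2$ | $1$ |
| Cube, $p=4$ | $12^{-1/4}\approx0.537$ | $2\cdot12^{-1/4}$ |
| Cube, $p=\infty$ | $1$ | $2$ |
| Ball, $p=1$ | $1$ | $2$ |
| Ball, $1<p<\infty$ | $C_p/2$ | $C_p$ |

Each of these sets lies in a single ball of radius $d/2$, whose center minimizes every $L$-Lipschitz function to within $Ld/2$. Nevertheless, for the cube in $\ell_4$, the error $0.53Ld$ requires exponentially many weak subgradients. Thus covering radii cannot replace $\sigma_N$ in Theorem 1.

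## 6 Conclusion

For functions with bounded weak subgradients on a convex body, the diameter in the convergence bound of [5] can be replaced by the centroidal radius $\sigma_N$. In every norm, the resulting error is optimal up to a factor arbitrarily close to one. For a fixed such factor, the upper and lower bounds on the number of calls differ by $O(n^2)$ times a logarithm. On a Euclidean cube of large dimension, the threshold for polynomially many weak subgradients is $Ld/2$, and Algorithm 2 reaches it. The original error $Ld$ is exactly the threshold for polynomially many function values.

Two questions are left open. One is whether Algorithm 3 can be implemented efficiently for particular norms. The other is whether Theorem 1(d) extends to all norms and feasible sets.
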